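\documentclass[10pt,conference]{IEEEtran}
\usepackage[cmex10]{amsmath}
\usepackage{amssymb,cite}

\newtheorem{thm}{\bf Theorem}
\newtheorem{prop}{\bf Proposition}
\newcommand{\br}{\boldsymbol{r}}
\newcommand{\bC}{\boldsymbol{C}}
\newcommand{\bth}{\boldsymbol{\theta}}
\newcommand{\bl}{\boldsymbol{\lambda}}
\newcommand{\F}{\mathcal{F}}

\title{\textbf{\Large A Short Proof of Optimal Broadcasting with
Per-neighbor Queues in Acyclic Networks}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A streaming system should serve all its users at the highest possible
rate while each user keeps little state. For acyclic overlays with
arbitrary underlay bottlenecks, Zhang, Chen, Li and Huang gave a
throughput-optimal algorithm that needs one queue per incoming
neighbor. Their argument draws on Edmonds' tree-packing theorem, strong
duality, and a convergence analysis taken from earlier work. We give a
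short proof, in the same continuous-time fluid model, that uses none of
these. The queues along one path bound how far a receiver lags behind
the source. Substituting this bound into a quadratic energy estimate
and completing a square shows that every receiver holds at least $Bt-K$
units of content at time $t$, where $B$ is the maximum broadcast rate
and $K$ is an explicit constant. The same inequality shows that the
queues are bounded and that the source rate converges to $B$.
\end{abstract}

\section{Introduction}

Live streaming requires one source to deliver the same content to many
users, who relay it to one another. A basic question is whether the
users can reach the best common rate through local decisions, without
being told what that rate is.

When each link has its own capacity, Edmonds' theorem \cite{edmonds}
attains the best rate by packing spanning trees, a centralized
construction. Zhang \emph{et al.} \cite{icnp} gave a distributed
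solution under node capacities, in which each node keeps a queue for
every receiver. Zhang, Chen, Li and Huang \cite{zclh} reduced this to
one queue per incoming neighbor when the overlay is acyclic. Their main
theorem \cite[Thm.~2]{zclh} says that the resulting algorithm is
throughput optimal.

Their proof goes through the equilibrium of the algorithm. Edmonds'
theorem is used to express the maximum broadcast rate by a convex
program, and strong duality turns the program into a saddle-point
problem. Convergence is then referred to the Lyapunov analysis of a
different system in \cite{icnp}. Finally, an induction shows that
content is delivered at the limiting rates. The convergence step is
the substantial one. Such arguments usually center a Lyapunov function
at a saddle point and apply an invariance principle, which needs care
because the dynamics are discontinuous \cite{cmc}.

The closest later work is by Sinha \emph{et al.} \cite{splm}. They
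avoid tree packing, and they bound the backlog of a receiver by tracing
packet deficits back to the source. We borrow this idea. Their theorem
concerns a different policy, in a slotted stochastic model with an
external arrival rate below capacity, so it does not cover an algorithm
that must find the rate itself.

We analyze the algorithm of \cite{zclh} without locating an
equilibrium. Working in its fluid model on an acyclic overlay, we make
the following contributions:
\begin{enumerate}
\item We prove throughput optimality from two elementary estimates
(Theorem~\ref{thm:main}). The proof needs no tree packing, optimal
multipliers or invariance principle. It bounds the delivered content at
every finite time, and convergence of the source rate comes afterwards
as a consequence. The other theorem of \cite{zclh} also follows in a
few lines (Theorem~\ref{thm:region}).
\item Theorem~\ref{thm:main}, like \cite{zclh}, takes the scheduling
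subproblem to be solved at each instant. We show that the proof also
works when the link-price iteration of \cite{zclh} runs together with
the other updates, provided that capacities are positive and bounded
bursts above capacity are allowed (Theorem~\ref{thm:price}).
\end{enumerate}

The energy estimate is of a known kind. Comparison with a fixed feasible
point underlies drift-plus-penalty analysis \cite{neely,yuneely} and
regret bounds for saddle-point dynamics \cite{pr}. Neely \cite{neely}
bounds queues by playing a quadratic term against a linear one, which
he obtains from a Lagrange multiplier. Our simplification is to obtain
the linear term from content delivery, so that one inequality handles
both rate control and delivery. Table~\ref{tab:comparison} compares the
arguments.

\begin{table*}[t]
\centering
\begin{tabular}{|c|c|c|p{5.2cm}|p{4.3cm}|}
\hline
Reference & Model & Finds $B$? & Main tools & Guarantee\\
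\hline
\cite{zclh} & fluid & yes &
Edmonds' theorem, strong duality, convergence as in \cite{icnp},
induction on nodes & rate $B$ under the limiting allocation\\
\hline
\cite{splm} (another policy) & stochastic & no &
stochastic drift analysis, deficits along a path &
any given arrival rate below $B$\\
\hline
This work & fluid & yes &
one energy estimate, queues along a path &
at least $Bt-K$ delivered by every time $t$\\
\hline
\end{tabular}
\caption{Proofs of throughput optimality for broadcasting in acyclic
networks.}
\label{tab:comparison}
\end{table*}

\section{Problem Setting and Notations}

The overlay is a finite directed acyclic graph $G=(V,E)$ with source
$s$ and a nonempty set of receivers $R=V\setminus\{s\}$. We write
$in(v)$ and $out(v)$ for the incoming and outgoing neighbors of $v$.
The feasible link rates form the bounded convex set
\[
\F=\{\br\ge 0:\ A\br\le\bC\}.
\]
Here $\bC\ge0$ lists the capacities of the bottlenecks, and the
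nonnegative matrix $A$ records the load that each overlay link puts on
each of them. Bottlenecks may be overlay links, nodes or physical links.

Let $z\ge0$ be the rate at which the source generates content. The
total rate into a node is denoted by
\[
x_s=z,\qquad x_v=x_v(\br)=\sum_{u\in in(v)}r_{uv}\quad(v\in R).
\]

\section{Problem Statement}

A cut is a set $S$ with $s\in S\subsetneq V$, and its capacity is the
total rate of the links leaving it. As in \cite{zclh}, the maximum
broadcast rate is
\begin{equation}\label{eq:B}
B=\max_{\br\in\F}\ \min_{s\in S\subsetneq V}\
\sum_{(u,v)\in E:\,u\in S,\,v\notin S}r_{uv}.
\end{equation}
We assume $B>0$, since otherwise nothing can be broadcast. Every
receiver is then reachable from $s$, and acyclicity gives
$in(s)=\emptyset$.

Let $D_v(t)$ be the amount of distinct content held by $v$ at time $t$.
Thus $D_v(0)=0$ and $D_v(t)\le D_s(t)=\int_0^t z$. An algorithm is
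\emph{throughput optimal} if $D_v(t)/t\to B$ for every receiver $v$.

\section{Problem Formulation and Justification}

\subsection{Problem Formulation}

The algorithm of \cite{zclh} is derived from the problem of maximizing
$U(z)$ over $z\ge0$ and $\br\in\F$, subject to
\begin{equation}\label{eq:form}
x_v\ge x_u\quad\text{for all }(u,v)\in E.
\end{equation}
The utility $U$ is differentiable, increasing and strictly concave, so
$U'$ is positive and strictly decreasing. For utilities such as $\log$,
where $U'(0)$ is undefined, $z$ is understood to be positive.

\subsection{Formulation Justification}

We need two facts about $B$. The first replaces Edmonds' theorem by
thinning the links into each node, a device also used in \cite{splm}.
The second is the cut argument of \cite{zclh}.

\begin{prop}\label{prop:cut}
(a) Some $\bar{\br}\in\F$ has $x_v(\bar{\br})=B$ for all $v\in R$.
(b) For every $\br\in\F$, some $v\in R$ has $x_v(\br)\le B$.
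\end{prop}
\begin{IEEEproof}
(a) Let $\br$ attain (\ref{eq:B}). The cut $V\setminus\{v\}$ gives
$x_v(\br)\ge B$. For each $v\in R$, multiply the rates into $v$ by
$B/x_v(\br)\le1$. The result lies in $\F$ because $A\ge0$.

(b) Some cut $S$ has capacity at most $B$. By acyclicity, some
$v\notin S$ has no incoming neighbor outside $S$. All links into $v$
then cross the cut.
\end{IEEEproof}

This already gives \cite[Thm.~1]{zclh}, although our main proof does
not use it.

\begin{thm}\label{thm:region}
A rate $z\ge0$ satisfies $z\le B$ if and only if (\ref{eq:form}) holds
for some $\br\in\F$.
\end{thm}
\begin{IEEEproof}
If $z\le B$, take $\bar{\br}$. Conversely, (\ref{eq:form}) along a path
from $s$ gives $x_v\ge z$ for every $v\in R$, so $z\le B$ by
Proposition~\ref{prop:cut}(b).
\end{IEEEproof}

\section{Algorithm Analysis}

\subsection{Broadcasting Algorithm}

We recall the algorithm of \cite{zclh}. Node $v$ keeps a queue
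$\theta_{uv}\ge0$, written $\theta_{v,u}$ there, for each $u\in in(v)$.
The price at the source and the back-pressure at a receiver $v$ are
\[
p=\sum_{w\in out(s)}\theta_{sw},\qquad
P_v=\sum_{u\in in(v)}\theta_{uv}-\sum_{w\in out(v)}\theta_{vw}.
\]
Put $[b]_a^+=b$ for $a>0$, and $[b]_0^+=\max(b,0)$.
\begin{itemize}
\item \textbf{Primal-dual Update}: With constants $\alpha,\gamma_{uv}>0$,
\begin{equation}\label{eq:dyn}
\dot z=\alpha[U'(z)-p]_z^+,\quad
\dot\theta_{uv}=\gamma_{uv}[x_u-x_v]_{\theta_{uv}}^+.
\end{equation}
\item \textbf{Capacity Scheduling}: The link rates satisfy
\begin{equation}\label{eq:ssp}
\br(t)\in\arg\max_{\br\in\F}\ \sum_{v\in R}P_v(t)\,x_v(\br).
\end{equation}
This is the subproblem $\mathbf{SSP}$ of \cite{zclh}. Ties may be
broken in any way, including by time-sharing.
\item \textbf{Content Scheduling}: Each receiver fetches as much new
content as these rates and its incoming neighbors permit.
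\end{itemize}

We use only one consequence of the content rule: for $v\in R$,
\begin{equation}\label{eq:content}
\dot D_v\le x_v,\ \text{ with equality if }D_v<\min_{u\in in(v)}D_u.
\end{equation}
Indeed, in the latter case every incoming neighbor holds a positive
amount of content that $v$ lacks. Fluid content is divisible, so $v$
can request disjoint portions and fill all its incoming links. Delivery
need not be in order.

A \emph{run} is any solution of (\ref{eq:dyn})--(\ref{eq:content}) on
$[0,\infty)$, with arbitrary initial $z$ and $\bth$. That is, $z$,
$\theta_e$ and $D_v$ are nonnegative and locally absolutely continuous,
$\br$ is measurable, and the relations hold for almost every $t$. The
projection enters only through the inequalities
\begin{equation}\label{eq:proj}
[b]_a^+\ge b,\qquad (a-c)[b]_a^+\le(a-c)b\quad(a,c\ge0).
\end{equation}
Both are equalities unless $a=0$ and $b<0$, when they read $0\ge b$ and
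$0\le-cb$.

\subsection{Throughput Optimality}

The queues count allocated rates, part of which may carry nothing new.
They still control the true backlog, because a node wastes no rate while
it is behind all its incoming neighbors. The next proof combines the
usual busy-period argument with the path tracing of \cite{splm}.

\begin{prop}\label{prop:lag}
In any run, for every $v\in R$ and $t\ge0$, there is a path $\pi$ from
$s$ to $v$ such that
\[
D_s(t)-D_v(t)\le\sum_{e\in\pi}\theta_e(t)/\gamma_e.
\]
\end{prop}
\begin{IEEEproof}
Let $\tau$ be the last time in $[0,t]$ at which $D_u(\tau)\le D_v(\tau)$
for some $u\in in(v)$, and fix such a $u$. This time exists by
continuity, since all nodes start empty. On $(\tau,t]$ we have
$\dot D_v=x_v$ and $\dot D_u\le x_u$. Since also
$x_u-x_v\le\dot\theta_{uv}/\gamma_{uv}$ and $\theta_{uv}(\tau)\ge0$,
\[
D_u(t)-D_v(t)\le\int_\tau^t(x_u-x_v)\le\theta_{uv}(t)/\gamma_{uv}.
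\]
If $u\ne s$, repeat from $u$ with the same $t$. By acyclicity we reach
$s$, and the inequalities add up to the claim.
\end{IEEEproof}

Let $\mu=U'(B)>0$, and let $h$ be the largest value of
$\sum_{e\in\pi}1/\gamma_e$ over paths $\pi$ starting at $s$. Define
\[
W=\frac{(z-B)^2}{2\alpha}+\sum_{e\in E}\frac{\theta_e^2}{2\gamma_e},
\qquad K=\frac{W(0)}{\mu}+\frac{\mu h}{2}.
\]
The idea of the main proof is as follows. Up to a constant, the source
is ahead of $Bt$ by at least a quadratic function of the queues. A
receiver is behind the source by at most a linear function of them. So
no receiver can be far behind $Bt$.

\begin{thm}\label{thm:main}
On an acyclic overlay with $B>0$, the algorithm
(\ref{eq:dyn})--(\ref{eq:content}) is throughput optimal. More
precisely, in every run:
\begin{enumerate}
\item[(i)] $Bt-K\le\min_{v\in R}D_v(t)\le Bt$ for all $t\ge0$;
\item[(ii)] the queues are bounded, $D_v(t)=Bt+O(1)$ for every $v$, and
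$z(t)\to B$.
\end{enumerate}
\end{thm}
\begin{IEEEproof}
(i) Put $\Delta=\sum_{v\in R}P_v(x_v-B)$. Writing $x_u-x_v$ as
$(x_u-B)-(x_v-B)$ and collecting terms by node gives
\[
\sum_{(u,v)\in E}\theta_{uv}(x_u-x_v)=p(z-B)-\Delta.
\]
Hence, by (\ref{eq:dyn}) and (\ref{eq:proj}),
\begin{align}
\dot W&\le(z-B)(U'(z)-p)+p(z-B)-\Delta\nonumber\\
&=\mu(z-B)-g(z)-\Delta,\label{eq:drift}
\end{align}
where $g(z)=(z-B)(U'(B)-U'(z))\ge0$. Comparing $\br(t)$ with
$\bar{\br}$ in (\ref{eq:ssp}) shows that $\Delta\ge0$. Now integrate
(\ref{eq:drift}), and bound $\int_0^tz=D_s(t)$ by
Proposition~\ref{prop:lag}. For each $v\in R$ we get
\begin{multline}\label{eq:key}
W(t)+\int_0^tg(z)\\
\le W(0)+\mu\bigl(D_v(t)-Bt\bigr)
+\mu\sum_{e\in\pi}\frac{\theta_e(t)}{\gamma_e}.
\end{multline}
As $\mu\theta_e\le(\theta_e^2+\mu^2)/2$, the last term is at most
$W(t)+\mu^2h/2$. Cancelling $W(t)$ gives $D_v(t)\ge Bt-K$.

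For $t>0$ the average $\frac1t\int_0^t\br$ lies in $\F$. So by
Proposition~\ref{prop:cut}(b), some receiver has
$D_v(t)\le\int_0^tx_v\le Bt$.

(ii) At each time, apply (\ref{eq:key}) to a receiver with
$D_v(t)\le Bt$:
\[
\sum_{e\in E}\frac{\theta_e(t)^2}{2\gamma_e}+\int_0^tg(z)
\le W(0)+\mu\sum_{e\in E}\frac{\theta_e(t)}{\gamma_e}.
\]
The left side is quadratic in $\bth$ and the right side is linear.
Hence $\bth$ is bounded and $\int_0^\infty g(z)<\infty$.
Proposition~\ref{prop:lag} for the same receiver gives
$D_s(t)\le Bt+O(1)$. With (i) and $D_v\le D_s$, this yields
$D_v(t)=Bt+O(1)$ for every $v$.

Finally, fix $\varepsilon>0$. The function $g$ vanishes at $B$ and
increases strictly away from $B$, so the set
$T=\{t:|z(t)-B|\ge\varepsilon\}$ has finite measure. Also
$\dot z\ge-\alpha p\ge-L$ for some constant $L>0$. Let
$t\ge\varepsilon/L$. If $z(t)\ge B+2\varepsilon$, then $T$ contains
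$[t,t+\varepsilon/L]$. If $z(t)\le B-2\varepsilon$, then $T$ contains
$[t-\varepsilon/L,t]$. Neither can happen for arbitrarily large $t$, so
$z(t)\to B$. (This is the argument of Barbalat's lemma.)
\end{IEEEproof}

Two observations relate the theorem to other statements in \cite{zclh}.
\begin{itemize}
\item The averaged link rates approach the optimal set. Indeed,
$\int_0^t(x_u-x_v)\le\theta_{uv}(t)/\gamma_{uv}=O(1)$ on every link.
Each limit point of $\frac1t\int_0^t\br$ therefore satisfies
(\ref{eq:form}) with $z=B$, and is optimal by Theorem~\ref{thm:region}.
The instantaneous link rates depend on tie-breaking, and we neither use
nor claim their convergence.
\item Suppose that the queues start empty, all $\gamma_e$ equal
$\gamma$, and the longest path has $d$ links. Then every receiver has
$D_v(t)/t\ge B-\varepsilon$ once
\[
t\ge\frac1\varepsilon\left(\frac{(z(0)-B)^2}{2\alpha\mu}
+\frac{\mu d}{2\gamma}\right).
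\]
For fixed $B$, the network enters this bound only through its depth,
and does so linearly. The simulations in \cite{zclh} suggest linear
growth of a related quantity, the settling time of $z$, which we do not
bound.
\end{itemize}

\subsection{Scheduling by Link Prices}

For bottlenecks on physical links, \cite{zclh} proposes to solve
(\ref{eq:ssp}) by the iteration
\begin{equation}\label{eq:price}
\begin{aligned}
\dot r_{uv}&=\beta_{uv}\bigl[P_v-(A^{\top}\bl)_{uv}\bigr]_{r_{uv}}^+,\\
\dot\lambda_l&=\sigma_l\bigl[(A\br-\bC)_l\bigr]_{\lambda_l}^+,
\end{aligned}
\end{equation}
with constants $\beta_{uv},\sigma_l>0$. With the back-pressures frozen,
this iteration need not converge. For one link with all parameters equal
to $1$, it has the solution $r=1+\frac12\cos t$,
$\lambda=1+\frac12\sin t$.

There is no need to wait for it to converge. Let (\ref{eq:price}) run
together with (\ref{eq:dyn}), with $\br$ and $\bl$ nonnegative and
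locally absolutely continuous. The rates may now leave $\F$ at times,
so keeping (\ref{eq:content}) means that the underlay accepts bursts
above capacity. These bursts turn out to be bounded.

\begin{thm}\label{thm:price}
Suppose in addition that all $C_l>0$, and replace (\ref{eq:ssp}) by
(\ref{eq:price}). Then Theorem~\ref{thm:main}(ii) holds in every run.
Moreover, the excess load $\int_\tau^t(A\br-\bC)_l$ is bounded above,
uniformly in $l$ and $0\le\tau\le t$.
\end{thm}
\begin{IEEEproof}
Neither Proposition~\ref{prop:lag} nor (\ref{eq:drift}) used
(\ref{eq:ssp}). Add to $W$ the terms
\[
\sum_{e\in E}\frac{(r_e-\bar r_e)^2}{2\beta_e}
+\sum_l\frac{\lambda_l^2}{2\sigma_l}.
\]
By (\ref{eq:proj}), their derivative is at most
\begin{multline*}
\Delta-\bl^{\top}A(\br-\bar{\br})+\bl^{\top}(A\br-\bC)\\
=\Delta+\bl^{\top}(A\bar{\br}-\bC)\le\Delta.
\end{multline*}
This cancels $-\Delta$ in (\ref{eq:drift}). Thus (\ref{eq:key}) and
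$D_v(t)\ge Bt-K$ hold with the enlarged $W$.

Next, (\ref{eq:proj}) gives
$\int_\tau^t(A\br-\bC)_l\le\lambda_l(t)/\sigma_l$. Put
$\delta=\sum_l\lambda_l(t)/(\sigma_lC_l)$. For $t>0$, the case $\tau=0$
shows that $\frac1{t+\delta}\int_0^t\br\in\F$. By
Proposition~\ref{prop:cut}(b), some receiver has
$D_v(t)\le Bt+B\delta$. For this receiver, the right side of
(\ref{eq:key}) is at most a fixed affine function of $(\bth,\bl)$, while
the left side is at least a positive definite quadratic in them. Hence
$\bth$, $\bl$, $\delta$ and $\int_0^tg(z)$ are bounded. This bounds the
excess load. The rest of the proof of Theorem~\ref{thm:main}(ii)
applies with $Bt+O(1)$ in place of $Bt$.
\end{IEEEproof}

\end{document}
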